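# How Simple Is the Joint Minimax Rate for Dueling Submodular Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing a $[0,1]$-valued submodular function on $n$ elements with $T$ noisy comparisons of neighboring sets. Anonymous (2026) showed that the minimax error is $\Theta_\rho(\min\{1,n\psi_{\mathrm{cl}}(\sqrt{n/T})\})$, under regularity and shape conditions on the inverse $\psi$ of the odd part of the transfer function $\rho$. This note gives a short, self-contained proof under the same hypotheses, for all $n$ and $T$, with the budget enforced on every run. Subtracting a linear function replaces the decomposition and integral representation of the inverse. Conditioning on one event replaces the restart procedure. One change of measure replaces the coordinatewise information argument.

## 1 Introduction

In dueling submodular minimization, an algorithm never sees a function value. It submits two sets and receives a random sign, whose mean is a known function $\rho$ of the difference of their values (Sho & Ito, 2026). For sets that differ in at most one element, the main theorem of Anonymous (2026, Theorem 4) determines the optimal error jointly in the dimension and the budget. It covers sigmoid and probit preferences, as well as transfer functions that are flat at zero to infinite order. Its proof spans five appendices. How much of that machinery does the theorem need?

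**A shorter proof.** We prove the full theorem from four short lemmas. The multilevel estimator and the subgradient iteration are of the same kind as in the original. The simplification lies in the steps listed in Table 1. Beyond calculus and elementary probability, the only result used without proof is Hoeffding's bound for a fair binomial.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Extending the inverse | Split into regular and concave components (Definition 12, Lemma 13) | Continue along the tangents |
| Bounding curvature | Represent the concave component as a mixture of quadratic splines (Lemma 14) | Subtract a linear function |
| Enforcing the budget | Restart on doubling blocks and solve an error recursion (Proposition 11) | Condition a single run on one event |
| Lower bound | KL comparison, adaptive chain rule, Pinsker's inequality, and averaging over bit flips (Lemmas 7 and 17) | Apply Cauchy–Schwarz against fair coins |

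Table 1: The replaced steps. Numbers in the middle column refer to the original paper.

**Proof strategy.** We first bound the risk of an arbitrary transfer function, with absolute constants. The lower bound involves the inverse itself, and the upper bound involves its first two moduli of smoothness. The hypotheses of the theorem enter only through one calculus lemma, which shows that these bounds match.

### 1.1 Related Work

**Submodular minimization.** The closest work is Anonymous (2026), which contains the only earlier proof of the theorem known to me. From it I take the symmetrization, the choice of estimator and level probabilities, and the insight that normalized curvature telescopes across scales. Equation (6) below is a continuous form of that insight. The greedy inequality goes back to Edmonds (1970) and Lovász (1983). Projected descent with threshold rounding is used by Hazan & Kale (2012), Ito (2019), and Sho & Ito (2026). The last two papers also supply the modular hard instances.

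**Multilevel estimation.** Randomized levels and antithetic corrections are standard (Rhee & Glynn, 2015; Blanchet & Glynn, 2015). Hu et al. (2024) and Paing & Jacot (2026) study multilevel gradient methods for biased oracles. Chayti et al. (2026) estimate value gaps from comparisons without bias, under an analyticity condition stronger than the regularity assumed here. Moduli of smoothness and their scaling inequality are classical (DeVore & Lorentz, 1993, Chapter 2).

**Budgets and lower bounds.** Markov's inequality is commonly used to truncate a run of random cost, which adds a failure probability to the error. Conditioning, an equally elementary device, multiplies the error by a constant instead. Our lower bound is an instance of the known method that combines a $\chi^2$ bound with a small-ball probability; see Chen et al. (2016).

## 2 Model and Reduction

Let $\mathcal F_n$ be the class of submodular functions $f:2^{[n]}\to[0,1]$, and write $f^\star=\min_S f(S)$. Fix a known, continuous, strictly increasing $\rho:[-1,1]\to(-1,1)$ with $\rho(0)=0$. A *1-local query* is a pair $(A,B)$ with $|A\triangle B|\le1$. Given the past, its response is a sign with mean $\rho(\theta)$, where $\theta=f(A)-f(B)$ is the *gap*. The minimax risk is

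$$R^{(1)}_{n,T}(\rho)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_n}\ \mathbb E\big[f(\widehat S_{\mathcal A})-f^\star\big].$$

The infimum is over adaptive randomized algorithms that almost surely make at most $T$ queries, all 1-local. Computation is free.

**Symmetrization.** Put $\Gamma(t)=[\rho(t)-\rho(-t)]/2$, $a=\Gamma(1)$, and $\psi=\Gamma^{-1}:[-a,a]\to[-1,1]$. For $u\ge0$, let $\psi_{\mathrm{cl}}(u)=\psi(\min\{u,a\})$. With probability $1/2$, query $(A,B)$; otherwise query $(B,A)$ and negate the response. This spends one comparison and yields a *symmetrized sign* of mean $\Gamma(\theta)$.

**From marginal estimation to optimization.** A *$(\beta,M,\nu)$-estimator* first draws a level $J$ from a fixed distribution on a finite set. It then makes $c(J)\ge1$ comparisons of a given pair and returns a number $Z$. We require $M>0$ and, for every gap $\theta\in[-1,1]$,

$$|\mathbb EZ-\theta|\le\beta,\qquad \mathbb EZ^2\le M,\qquad \mathbb Ec(J)=\nu .$$

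The cost of such an estimator is known before any comparison is made. We can therefore draw the levels for a whole subgradient run in advance, and redraw them until they fit the budget. If they fit with probability at least $1/2$, this at most doubles the expected loss. Lemma 3 obtains in this way

$$R^{(1)}_{n,T}(\rho)\le 2n\Big(\beta+\sqrt{n\nu M/T}\Big)\qquad\text{whenever }T\ge2n\nu. \tag{1}$$

## 3 The Joint Minimax Rate

A function is *Dini-continuous* if its modulus of continuity $\gamma$ satisfies $\int_0^1\gamma(h)\,dh/h<\infty$. The next two statements are Assumption 3 and Theorem 4 of Anonymous (2026).

**Assumption 1 (Conditions on the inverse).** At least one of the following holds.

- **(R)** $\psi'(0)>0$, and $\psi$ extends to an odd $C^1$ function on $[-1,1]$ whose derivative is Dini-continuous.
- **(S)** $\psi'$ is nonnegative, nonincreasing, and convex on some $(0,u_0]\subseteq(0,a]$. Moreover, $\psi$ is $C^1$ with a Dini-continuous derivative on each $[\delta,a]$ with $\delta>0$, the derivative at $a$ being one-sided.

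**Theorem 2 (Joint minimax rate).** *Under Assumption 1, for all integers $n,T\ge1$,*

$$R^{(1)}_{n,T}(\rho)=\Theta_\rho\Big(\min\big\{1,\ n\psi_{\mathrm{cl}}(\sqrt{n/T})\big\}\Big).$$

*The upper bound uses at most $T$ comparisons on every run. The lower bound holds even when $f$ is modular.*

Case (R) includes sigmoid and probit preferences. There $\psi_{\mathrm{cl}}(u)\asymp_\rho\min\{1,u\}$, so the rate is $\min\{1,n^{3/2}/\sqrt T\}$.

**Moduli of smoothness.** Let $\Psi:\mathbb R\to\mathbb R$ be any uniformly continuous extension of $\psi$. Write $G_t(x)=2\Psi(x)-\Psi(x+t)-\Psi(x-t)$ and

$$\omega_1(h)=\sup_{x,\ 0\le t\le h}|\Psi(x+t)-\Psi(x)|,\qquad \omega_2(h)=\sup_{x,\ 0\le t\le h}|G_t(x)| .$$

For an integer $k\ge1$, a first difference with step $kt$ is a sum of $k$ first differences with step $t$. Applying this twice writes a second difference with step $kt$ as a sum of $k^2$ second differences with step $t$. Taking $k=\lceil y/h\rceil$ gives

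$$\omega_j(y)\le(1+y/h)^j\,\omega_j(h)\qquad(j=1,2;\ y\ge0;\ h>0). \tag{2}$$

The upper bound depends on $\Psi$ only through

$$H(s)=\omega_1(s)+s\int_s^1\frac{\omega_2(h)}{h^2}\,dh\qquad(0<s\le1).$$

**Bounds for every transfer function.** An antithetic correction is a second difference of $\Psi$. Thus $\omega_2$ controls the noise of a multilevel estimator, while $\omega_1$ controls its bias (Lemma 5). With $s=\sqrt{n/T}$, Equation (1) then gives

$$R^{(1)}_{n,T}(\rho)\le40\,nH(s)\qquad(T\ge2n). \tag{3}$$

Comparing the oracle with fair coins (Lemma 6) gives

$$R^{(1)}_{n,T}(\rho)\ge\tfrac1{132}\min\{1,\ n\psi_{\mathrm{cl}}(s/8)\}\qquad(n,T\ge1). \tag{4}$$

**Matching the bounds.** Under Assumption 1, continuing $\psi$ along its tangents at $\pm a$ gives $H(s)=O_\rho(\psi_{\mathrm{cl}}(s))$ (Lemma 4). This turns Equation (3) into the required upper bound. Through Equation (2), it also removes the factor $1/8$ from Equation (4). Appendices A to D contain the complete proofs.

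## 4 Discussion

Equation (3) is also informative outside Assumption 1. Take $\Psi$ constant on each side of $[-a,a]$, so that $\omega_1$ is the modulus of continuity of $\psi$. For $h\ge s$, Equation (2) gives $\omega_2(h)\le2\omega_1(h)\le4(h/s)\omega_1(s)$. Hence every transfer function satisfies

$$R^{(1)}_{n,T}(\rho)\le40\,n\,\omega_1(s)\,[1+4\log(1/s)]\qquad(s=\sqrt{n/T},\ T\ge2n).$$

The bound of Anonymous (2026, Theorem 6) for arbitrary transfer functions has no logarithm, but its constant is exponential in $n$. This note does not determine the sharp joint rate in that generality.

Conditioning requires a cost that is fixed before the responses are seen. That suffices for Theorem 2, including the sigmoid case. The original restart procedure also handles estimators whose cost depends on the responses.

## References

Anonymous. When do nonlinear preferences slow submodular minimization? Under review at ICLR 2027, 2026.

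Jose H. Blanchet and Peter W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multilevel randomization. In *Winter Simulation Conference*, pp. 3656–3667, 2015.

El Mahdi Chayti, Taha El Bakkali, and Omar Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

Xi Chen, Adityanand Guntuboyina, and Yuchen Zhang. On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17, 2016. arXiv:1410.0503.

Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Jack Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87, 1970.

Elad Hazan and Satyen Kale. Online submodular minimization. *Journal of Machine Learning Research*, 13:2903–2922, 2012.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

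Yifan Hu, Jie Wang, Xin Chen, and Niao He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.

Shinji Ito. Submodular function minimization with noisy evaluation oracle. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257, 1983.

Arthur Paing and Arthur Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

Kaien Sho and Shinji Ito. Submodular function minimization with dueling oracle. In *International Conference on Learning Representations*, 2026.

## A From Marginal Estimates to a Fixed Budget

**Lemma 3 (Reduction).** *If a $(\beta,M,\nu)$-estimator exists, then Equation (1) holds.*

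*Proof.* For $w\in[0,1]^n$, order the elements by decreasing $w_i$, breaking ties by index. Let $B_i$ be the set of elements before $i$, and put $g_i(w)=f(B_i\cup\{i\})-f(B_i)$. This is the gap of a 1-local query.

For any set $S$, submodularity gives $g_i(w)\le f((S\cap B_i)\cup\{i\})-f(S\cap B_i)$. Summing over $i\in S$ yields $\sum_{i\in S}g_i(w)\le f(S)-f(\varnothing)$, with equality when $S$ is an initial segment of the order. For $U$ uniform on $[0,1]$, the set $S_U(w)=\{i:w_i\ge U\}$ is an initial segment and contains $i$ with probability $w_i$. If $w^\star$ is the indicator vector of a minimizer, it follows that

$$\mathbb E_U f(S_U(w))-f^\star\le\langle g(w),w-w^\star\rangle .$$

*A run with random cost.* Put $K=\lfloor T/(2n\nu)\rfloor\ge T/(4n\nu)$ and $\eta=1/(2\sqrt{MK})$. Draw independent levels $J_1,\dots,J_K$, and start at $w_1=\mathbf 1/2$. At step $k$, form $\widehat g_k$ by estimating all $n$ coordinates of $g(w_k)$ at level $J_k$. Let $w_{k+1}$ be the projection of $w_k-\eta\widehat g_k$ onto $[0,1]^n$. Output $S_U(w_k)$ for an independent uniform $k\in[K]$, and let $\mathcal L\ge0$ be its suboptimality.

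Projection does not increase the distance to $w^\star$, so

$$\langle\widehat g_k,w_k-w^\star\rangle\le\frac{\|w_k-w^\star\|_2^2-\|w_{k+1}-w^\star\|_2^2}{2\eta}+\frac\eta2\|\widehat g_k\|_2^2 .$$

The level $J_k$ is independent of $w_k$. Given $w_k$, each coordinate of $\widehat g_k$ therefore has bias at most $\beta$ and second moment at most $M$. Take expectations and average over $k$. Since $\|w_k-w^\star\|_1\le n$ and $\|w_1-w^\star\|_2^2=n/4$,

$$\mathbb E\mathcal L\le n\beta+\frac n{8\eta K}+\frac{\eta nM}2=n\beta+\frac n2\sqrt{M/K}\le n\Big(\beta+\sqrt{n\nu M/T}\Big).$$

*Conditioning.* The run makes $N=n\sum_kc(J_k)$ comparisons, and $\mathbb EN\le T/2$. By Markov's inequality, the event $\mathcal E=\{N\le T\}$ has probability at least $1/2$. It depends only on the levels. The final algorithm draws $(J_1,\dots,J_K)$ from its conditional law given $\mathcal E$, which takes no comparisons, and then performs the same run. It never exceeds the budget, and its expected suboptimality is

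$$\mathbb E[\mathcal L\mid\mathcal E]\le\frac{\mathbb E\mathcal L}{\mathbb P(\mathcal E)}\le2\,\mathbb E\mathcal L .\qquad\blacksquare$$

## B Smoothness of the Inverse Transfer Function

**Lemma 4.** *Under Assumption 1, let $\Psi$ continue $\psi$ along its tangent lines at $\pm a$. Then $H(s)\le C_\rho\,\psi_{\mathrm{cl}}(s)$ for all $0<s\le1$.*

*Proof.* The function $\Psi$ is odd, nondecreasing, and uniformly continuous. On any interval $[\delta,1]$ with $\delta>0$, $H$ is bounded and $\psi_{\mathrm{cl}}$ is bounded away from zero. It suffices to treat small $s$.

If $\Psi'$ has modulus of continuity $\gamma$ on an interval containing $x\pm t$, then

$$|G_t(x)|=\Big|\int_0^t[\Psi'(x+v-t)-\Psi'(x+v)]\,dv\Big|\le t\gamma(t). \tag{5}$$

In case (R), $\Psi'$ is bounded and Dini-continuous on $\mathbb R$. Thus $\omega_1(s)=O(s)$, and Equation (5) makes $\int_0^1\omega_2(h)h^{-2}\,dh$ finite. Hence $H(s)=O(s)=O(\psi(s))$, because $\psi'(0)>0$.

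In case (S), put $\delta=u_0/3$ and let $s\le\delta$. On $[\delta,\infty)$, $\Psi'$ is bounded and has a Dini modulus $\gamma$. On $[0,u_0]$, $\psi$ is concave and vanishes at zero. Therefore

$$\psi'(s)\le\psi(s)/s,\qquad \psi(2s)\le2\psi(s),\qquad \psi(s)/s\ge\psi(u_0)/u_0>0 .$$

*First differences.* These facts give $0\le\Psi'\le C\psi(s)/s$ outside $[-s,s]$, with $C$ independent of $s$. Across $[-s,s]$, $\Psi$ increases by $2\psi(s)$. So $\omega_1(s)\le(C+2)\psi(s)$.

*Second differences.* For $0<h\le\delta$, define $\kappa(h)=\psi(2h)-2h\psi'(2h)\ge0$, and note that

$$\frac{\kappa(h)}{h^2}=-\frac{d}{dh}\,\frac{\psi(2h)}h . \tag{6}$$

Let $0<t\le h$. Since $G_t$ is odd, we need only consider $x\ge0$.

- If $x\le t$, subtract the linear function $u\mapsto u\psi'(2h)$ from $\Psi$. This leaves $G_t$ unchanged. The remainder is odd and nondecreasing on $[-2h,2h]$, so its absolute value there is at most $\kappa(h)$. Hence $|G_t(x)|\le4\kappa(h)$.
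- If $t<x\le2\delta$, concavity of $\psi$ gives $G_t(x)\ge0$. Convexity of $\psi'$ gives $G_t'\le0$ on $(t,2\delta)$. Hence $0\le G_t(x)\le G_t(t)\le4\kappa(h)$.
- If $x>2\delta$, Equation (5) gives $|G_t(x)|\le h\gamma(h)$.

Thus $\omega_2(h)\le4\kappa(h)+h\gamma(h)$ for $h\le\delta$. Integrating with Equation (6),

$$\int_s^1\frac{\omega_2(h)}{h^2}\,dh\le\frac{4\psi(2s)}s+\int_0^\delta\frac{\gamma(h)}h\,dh+\frac{\omega_2(1)}\delta=O\Big(\frac{\psi(s)}s\Big).$$

Together with the bound on $\omega_1$, this gives $H(s)=O(\psi(s))$. ∎

## C Bounds for the Multilevel Estimator

**Lemma 5.** *For every transfer function, every uniformly continuous extension $\Psi$, and every $0<s\le2^{-1/2}$, there is a $(\beta,M,\nu)$-estimator with*

$$\nu\le\frac1{2s^2},\qquad \beta+s\sqrt{\nu M}\le20H(s).$$

*Proof.* Write $s_\ell=2^{-\ell/2}$. Let $L\ge0$ be the largest integer with $2^L\le1/(2s^2)$, so that $s\le s_L\le2s$. Let $\overline Y_m$ denote a mean of $m$ symmetrized signs. At level $0$, compute $\Delta_0=\Psi(\overline Y_1)$. At level $\ell\ge1$, take two independent copies $X,X'$ of $\overline Y_{2^{\ell-1}}$ and compute

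$$\Delta_\ell=\Psi\Big(\frac{X+X'}2\Big)-\frac{\Psi(X)+\Psi(X')}2 .$$

Level $\ell$ costs $2^\ell=s_\ell^{-2}$ comparisons.

*Size of a correction.* Since $\Psi(0)=0$, we have $|\Delta_0|\le b_0:=\omega_1(1)$, and $b_0>0$. For $\ell\ge1$, the variable $d=(X-X')/2$ is an average of $m=2^{\ell-1}$ independent centered variables in $[-1,1]$. Expanding its fourth power gives $\mathbb Ed^4\le3/m^2\le(2s_\ell)^4$. Now $|\Delta_\ell|\le\omega_2(|d|)/2$, so Equation (2) yields

$$\|\Delta_\ell\|_{L^2}\le\tfrac12\big\|1+|d|/s_\ell\big\|_{L^4}^2\,\omega_2(s_\ell)\le b_\ell:=5\omega_2(s_\ell).$$

*Cost and second moment.* Put $Q=\sum_{\ell=0}^Lb_\ell s_\ell$ and $W=\sum_{\ell=0}^Lb_\ell/s_\ell$. Draw $J=\ell$ with probability $q_\ell=b_\ell s_\ell/Q$, and return $Z=\Delta_J/q_J$. A level with $b_\ell=0$ has $\Delta_\ell=0$ and is omitted. The expected cost is $\nu=W/Q\le2^L$, and $\mathbb EZ^2\le\sum_\ell b_\ell^2/q_\ell=QW=:M$. Thus $\sqrt{\nu M}=W$.

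Equation (2) gives $b_0\le2\omega_1(s)/s$. Also, $\omega_2$ is nondecreasing and $\int_{s_\ell}^{s_{\ell-1}}h^{-2}\,dh\ge1/(4s_\ell)$. Therefore

$$s\sqrt{\nu M}\le2\omega_1(s)+20s\int_s^1\frac{\omega_2(h)}{h^2}\,dh .$$

*Bias.* The sum $\mathbb EZ=\sum_{\ell=0}^L\mathbb E\Delta_\ell$ telescopes to $\mathbb E\Psi(\overline Y_{2^L})$. With $\mu=\Gamma(\theta)$, we have $\Psi(\mu)=\theta$ and $\mathbb E|\overline Y_{2^L}-\mu|\le s_L\le2s$. By Equation (2),

$$|\mathbb EZ-\theta|\le\mathbb E\,\omega_1(|\overline Y_{2^L}-\mu|)\le3\omega_1(s)=:\beta .$$

Adding the last two bounds proves the lemma. ∎

Lemmas 3 and 5 with $s=\sqrt{n/T}$ prove Equation (3).

## D Proof of the Joint Minimax Rate

### D.1 A lower bound by change of measure

**Lemma 6.** *Equation (4) holds for every transfer function, even when $f$ is restricted to modular functions.*

*Proof.* Let $s=\sqrt{n/T}$ and $\tau=\min\{1/n,\psi_{\mathrm{cl}}(s/8)\}$. Draw $V\subseteq[n]$ uniformly, and set $f_V(S)=\tau|S\triangle V|$. This function is modular, takes values in $[0,1]$, and has minimum zero. Every 1-local gap lies in $\{0,\pm\tau\}$. The mean of any response therefore has absolute value at most

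$$\rho(\tau)-\rho(-\tau)=2\Gamma(\tau)\le s/4 .$$

Fix an algorithm, and pad it with queries $(\varnothing,\varnothing)$ so that it makes exactly $T$ comparisons. Let $P$ be the joint law of $V$, the internal seed, and the responses $O_1,\dots,O_T$. Let $P_0$ be the corresponding law when the responses are independent fair signs. Then

$$\Lambda=\frac{dP}{dP_0}=\prod_{t=1}^T(1+r_tO_t),$$

where the response mean $r_t$ is determined by $V$, the seed, and $O_1,\dots,O_{t-1}$. Under $P_0$, the conditional mean of $(1+r_tO_t)^2$ is $1+r_t^2\le1+s^2/16$. Hence $\mathbb E_0\Lambda^2\le e^{Ts^2/16}=e^{n/16}$.

Under $P_0$, the output $\widehat S$ is independent of $V$, so $|\widehat S\triangle V|$ has law $\mathrm{Bin}(n,1/2)$. Hoeffding's inequality (1963) states that $\mathbb P(\mathrm{Bin}(n,1/2)\le n/2-y)\le e^{-2y^2/n}$ for $y\ge0$. The event $\mathcal G=\{|\widehat S\triangle V|\le n/4\}$ thus has $P_0(\mathcal G)\le e^{-n/8}$. By Cauchy–Schwarz,

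$$P(\mathcal G)=\mathbb E_0[\Lambda\mathbf 1_{\mathcal G}]\le\sqrt{e^{n/16}\,e^{-n/8}}=e^{-n/32}\le\tfrac{32}{33}.$$

The suboptimality exceeds $n\tau/4$ outside $\mathcal G$. Its expectation under $P$ is therefore at least $n\tau/132$, and the same bound holds for some fixed $V$. ∎

### D.2 Matching the bounds

*Proof of Theorem 2.* Let $s=\sqrt{n/T}$, and take $\Psi$ and $C_\rho$ from Lemma 4.

The risk never exceeds one. If $T\ge2n$, Equation (3) and Lemma 4 also bound it by $40C_\rho\,n\psi_{\mathrm{cl}}(s)$. If $T<2n$, then $n\psi_{\mathrm{cl}}(s)\ge\psi_{\mathrm{cl}}(1/2)>0$, so a fixed output attains the claimed order. This proves the upper bound.

For $s\le8$, Equation (2) and Lemma 4 give

$$\psi_{\mathrm{cl}}(s)\le\Psi(s)\le\omega_1(s)\le9\,\omega_1(s/8)\le9C_\rho\,\psi_{\mathrm{cl}}(s/8).$$

For $s>8$, both $\psi_{\mathrm{cl}}(s)$ and $\psi_{\mathrm{cl}}(s/8)$ equal one. In either case, Lemma 6 yields the matching lower bound on modular functions. ∎
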